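# Second-Order Induction Without a Cost of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent predicts by a similarity-weighted average of past cases and chooses the weights of the attributes by cross-validation. Argenziano and Gilboa showed that this choice is NP-hard when each attribute carries a fixed cost, and left open whether the cost is needed. We show that it is not, and that the problem is as hard to approximate as it can be. It is NP-hard to tell a database that admits an arbitrarily good fit from one in which no similarity function improves on the sample mean. We also classify the exact problem: with binary attributes it is complete for the existential theory of the reals, and so it is not in NP unless the two classes coincide. By contrast, a cost that is bounded away from zero makes approximation polynomial.

Can an agent discover which past cases resemble the present one? Argenziano and Gilboa [1] study this question in a model with two levels of learning. At the first, an outcome is estimated by a weighted average of past outcomes, as in kernel regression (see [2] and [3]). At the second, which they call *second-order induction*, the agent selects the importance of each attribute so as to minimize the leave-one-out error of these estimates. The result is an *empirically optimal similarity function* (EOSF). Closely related criteria are used in machine learning to select a metric (see [4] and [5]).

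The complexity theorem of [1] concerns an objective that adds a fixed cost for every variable in use. The proof turns a search for a small set cover into a search for a small set of predictors. A perfect fit is easy to obtain in the databases it constructs, and all the difficulty lies in saving on the cost. Its authors note that the theorem may fail for objectives that are continuous at zero. Moreover, the cost in their reduction vanishes as the database grows, so the theorem does not exclude an efficient procedure that always comes very close to the optimum. We are not aware of later work that settles either point.

This paper settles both. Suppose that half the outcomes are 0 and half are 1, so that always predicting 1/2 yields a mean squared error of 1/4. With no cost of variables, it is NP-hard to decide whether the error can be driven to zero or cannot be brought below 1/4 at all (Theorem 1). If the predictors are also binary, as in the reduction of [1], it is NP-hard to distinguish an error of exactly zero from an error of at least $1/4-\varepsilon$ (Theorem 2).

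We then turn to the exact problem, which is stated in [1] to be NP-complete. With binary predictors it is in fact as hard as solving polynomial equations over the reals (Theorem 3). This strengthens the hardness half of that statement, and shows that the membership half would imply a collapse of complexity classes. Finally, a cost of variables that stays away from zero makes it possible to find nearly optimal weights in polynomial time (Proposition 4).

## 1 Model

### 1.1 Case-Based Prediction

We use the model of [1]. A database $B=((x_i,y_i))_{i\le n}$ consists of $n\ge2$ observations, each with predictors $x_i\in\mathbb R^m$ and an outcome $y_i\in\mathbb R$. Weights $w\in[0,\infty]^m$ determine the distance and the similarity between observations $i$ and $k$:

$$d_w(i,k)=\sum_{j\le m}w^j\,(x_i^j-x_k^j)^2,\qquad s_{ik}=e^{-d_w(i,k)},$$

where $\infty\cdot0=0$ and $e^{-\infty}=0$. The leave-one-out prediction of $y_i$ is

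$$\bar y_i=\frac{\sum_{k\ne i}s_{ik}\,y_k}{\sum_{k\ne i}s_{ik}}.$$

When the denominator vanishes, $\bar y_i$ equals a default value $y_0$. Unless otherwise stated, $y_0$ is any fixed rational number.

### 1.2 Optimal Similarity

For a cost $c\ge0$ per variable, let

$$MSE(w)=\frac1n\sum_{i\le n}(\bar y_i-y_i)^2,\qquad AMSE(w,c)=MSE(w)+c\,\big|\{j: w^j>0\}\big|.$$

**Definition.** A vector $w$ defines an *$\varepsilon$-EOSF* if $AMSE(w,c)\le\inf_{w'}AMSE(w',c)+\varepsilon$.

Call a database *balanced* if half its outcomes are 0 and half are 1. There are two ways of ignoring the predictors in such a database. Predicting the sample mean gives an error of $1/4$. Choosing $w=0$, so that all cases are equally similar, gives

$$MSE(0)=\frac14\Big(\frac n{n-1}\Big)^2.$$

These are the benchmarks against which we measure second-order induction.

## 2 Results

### 2.1 Inapproximability

All proofs appear in the Supporting Information. Our main result is the following.

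**Theorem 1.** *It is NP-hard to distinguish between balanced databases of the following two types:*

*(a) $\inf_w MSE(w)=0$;*

*(b) $MSE(w)\ge1/4$ for every $w\in[0,\infty]^m$, and $MSE(w)>MSE(0)$ for every finite $w\ne0$.*

*This holds even if the predictors take integer values bounded by a polynomial in $n$.*

In a database of type (a), the right similarity function explains essentially all the variance. In a database of type (b), none explains any of it, and every finite choice of weights other than $w=0$ makes the fit strictly worse. The gap cannot be widened, since errors are nonnegative and $w=0$ is always available.

The result extends to objectives that penalize the weights continuously, such as the lasso and ridge penalties.

**Corollary.** *Fix $\varepsilon<1/4$. Unless P = NP, no polynomial-time algorithm finds, for every balanced database, a vector $w$ whose value is within $\varepsilon$ of the infimum, for any one of these objectives:*

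*(i) $MSE(w)$;*

*(ii) $AMSE(w,c)$, with $0<c\le 1/(mn)$;*

*(iii) $MSE(w)+\lambda\sum_j(w^j)^p$, for fixed $\lambda,p>0$.*

For every $\varepsilon>1/4$ and large $n$, the vector $w=0$ achieves this accuracy. Thus the threshold $1/4$ is exact.

Intuitively, leaving an observation out creates a combinatorial problem even when variables are free. Each observation must be separated from *all* cases with a different outcome, while staying close to *some* case with the same outcome. The choices of these companions interact, because all observations share one vector of weights.

The proof of Theorem 1 uses predictors that vary on several scales. Almost the same gap arises when each predictor is merely present or absent.

**Theorem 2.** *For every $\varepsilon>0$ it is NP-hard to distinguish between balanced databases with $x_i\in\{0,1\}^m$ of the following two types:*

*(a) $MSE(w)=0$ for some $w\in\{0,\infty\}^m$;*

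*(b) for every $w\in[0,\infty]^m$, $\;MSE(w)\ge\frac14-\varepsilon$ and $\frac1n\sum_i|\bar y_i-y_i|\ge\frac12-\varepsilon$.*

Here the perfect fit is attained. Some slack in (b) is then unavoidable, at least for the natural default value.

**Observation 1.** *Let $y_0=1/2$. If a balanced database has $MSE(w)=0$ for some $w$, then a vector $w'$ with $MSE(w')<1/4$ can be found in polynomial time.*

### 2.2 Exact Complexity

The decision problem of [1] is as follows.

**Problem.** EOSF: The input is a database with rational entries and rationals $c,R\ge0$. Decide whether $AMSE(w,c)\le R$ for some $w$ whose coordinates are nonnegative rationals or $\infty$.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability, over the reals, of a system of polynomial equations and inequalities with integer coefficients. It contains NP, and the inclusion is widely believed to be strict (see [6] for a survey).

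**Theorem 3.** *EOSF restricted to databases with $x_i\in\{0,1\}^m$ is $\exists\mathbb R$-complete. This remains true if one requires $c=0$, and also if one requires $c>0$.*

Consequently, EOSF is not in NP unless $\mathrm{NP}=\exists\mathbb R$. The argument for membership in NP given in [1] counts the operations needed to evaluate a given $w$. It does not bound the number of digits of $w$, or the precision needed to compare the result with $R$. Theorem 3 shows that this difficulty is intrinsic. The NP-hardness proved in [1] is unaffected.

### 2.3 The Role of the Cost

Our last result identifies conditions under which nearly optimal weights can be found.

**Proposition 4.** *Fix an integer $k_0\ge1$, and let the outcomes and $y_0$ lie in $[0,1]$. If $m\le k_0$ or $c\ge1/k_0$, an $\varepsilon$-EOSF can be computed in time polynomial in the length of the input and in $1/\varepsilon$.*

A substantial cost confines the search to a few variables at a time, and the weights of a few variables can be optimized efficiently. The degree of the polynomial grows with $k_0$. Together with the Corollary, this shows that the approximation problem becomes intractable when variables are numerous and cheap.

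## 3 Discussion

### 3.1 Comparison with Regression

Selecting a small set of regressors is NP-hard (see [7] and [8]), and Foster, Karloff and Thaler [9] obtain strong inapproximability results for that problem. These results depend on a restriction on the number of variables: without one, least squares is solvable in polynomial time. As reported in [1], Eilat [10] also traces the complexity of regression to the fixed cost of a variable. Theorem 1 shows that similarity-based prediction differs from regression in this respect.

### 3.2 Other Learning Problems

Theorems 1 and 2 are close in spirit to the hardness of learning halfspaces with noise, where agreement with almost all the data cannot be told apart from agreement with barely more than half (see [11] and [12]). Theorem 3 parallels the $\exists\mathbb R$-completeness of training neural networks (see [13] and [14]). In those problems an example only imposes a requirement on the predictor. Here every observation is also part of the predictor, so observations added to encode a constraint must themselves be predicted. Much of the work in our reductions goes into controlling this feedback.

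### 3.3 Agreement

Complexity is offered in [1] as a reason why agents with common data may hold different beliefs. Our results show how large the resulting differences can be. One agent may hold weights that fit the data almost perfectly, while another, using a given efficient procedure, finds nothing better than the sample mean. The first can convince the second by revealing her weights. But unless NP = coNP, a skeptic who correctly claims that no weights improve on the mean cannot always back the claim by a short proof.

These are worst-case statements. The databases are constructed, and we make no claim about samples drawn from a given process.

## Supporting Information: Proofs

For a set $S$ of predictors, write $w(S)=\sum_{j\in S}w^j$, and let $|w|=\sum_jw^j$. The *mass* of a set of observations at $i$ is the sum of $s_{ik}$ over its members $k\ne i$. For binary outcomes, put $z_i=2y_i-1$ and $\bar z_i=2\bar y_i-1$. Whenever the default is not used,

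$$|\bar y_i-y_i|=\tfrac12(1-z_i\bar z_i).\tag{S1}$$

### A Construction Common to Theorems 1 and 2

We start from a standard consequence of the PCP theorem.

**Fact 1** ([15]–[18]). *For every $\delta>0$ there are integers $K\ge2$ and $\Delta$ for which the following is NP-hard. Given a graph of maximum degree at most $\Delta$, with its vertices partitioned into $G$ cliques of size $K$, distinguish between*

*YES: there is an independent set of size $G$;*

*NO: every independent set has size at most $\delta G$.*

To obtain this form, apply parallel repetition [16] to the bounded-occurrence version of 3SAT in [17]. This gives two-variable constraints of bounded degree, each satisfied by the same constant number $K$ of pairs of values. Either all of them, or at most a fraction $\delta$, can be satisfied together. As in [18], take a vertex for each constraint and each pair satisfying it, and join inconsistent vertices.

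Fix $\delta\le0.01$. Choose a constant $M$ such that $M$ independent trials with success probability $\delta/(5K\Delta)$ yield at least $K$ successes with probability at least $1-\delta$. Put $q=K+M$. By taking disjoint copies of the graph we may assume that $G\ge Mq\Delta/\delta$.

Give each vertex three *core predictors*, called its *triple*. A *link* is a set of two core predictors that belong to adjacent vertices. There are between $9G$ and $5K\Delta G$ links. A *frame* is a sequence $(S_1,\dots,S_q)$ of pairwise disjoint sets such that

- $S_1,\dots,S_K$ are the triples of one of the $G$ cliques, in a fixed order;
- $S_{K+1},\dots,S_q$ are links.

Since $q$ is constant, all frames can be listed in polynomial time.

**Lemma 1.** *In the YES case there is a set $J$ of core predictors such that, in every frame, $J$ meets every $S_r$ with $r>K$ and is disjoint from some $S_r$ with $r\le K$.*

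*In the NO case, for every $w$ there is $\theta\in[0,\infty]$ such that at least a fraction $1-4\delta$ of the frames satisfy*

$$w(S_r)\ge\theta\ \text{ for all } r\le K,\qquad w(S_r)\le\tfrac23\theta\ \text{ for at least $K$ indices } r>K.\tag{S2}$$

*Proof.* In the YES case, take an independent set of size $G$, and let $J$ be the union of the triples of the vertices outside it. The independent set meets every clique and contains no edge, which gives the claim.

In the NO case, let the weight of a vertex be that of its triple, and select a lightest vertex from each clique. Let $\theta$ be the $\lceil2\delta G\rceil$-th smallest of the selected weights. Fewer than $2\delta G$ cliques contain a vertex of weight below $\theta$.

There are at least $2\delta G$ vertices of weight at most $\theta$. They span at least $\delta G$ edges, since deleting one endpoint of each spanned edge leaves an independent set. For each such edge, the lightest predictors at its two ends form a link of weight at most $2\theta/3$. So at least a fraction $\delta/(5K\Delta)$ of the links have weight at most $2\theta/3$.

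Draw a clique and $M$ links uniformly and independently. The resulting sequence satisfies (S2) with probability at least $1-3\delta$. Each predictor lies in at most $3\Delta$ links, so each drawn link meets an earlier set with probability at most $3q\cdot3\Delta/(9G)$. Hence the sequence fails to be a frame with probability at most $Mq\Delta/G\le\delta$. It is therefore a frame satisfying (S2) with probability at least $1-4\delta$. All frames are equally likely, and the claim follows. □

### Proof of Theorem 1

Take $\delta=0.01$ and use only the $m=3KG$ core predictors. Let $\gamma=1/(100m)$.

*Boxes.* Given a frame, define $v_1,\dots,v_q\in\mathbb R^m$ by

$$v_r^j=\begin{cases}1&j\in S_r\\ \gamma^r&j\notin S_r.\end{cases}$$

The *box* of the frame consists of the $2^q$ points $\sum_rb_rv_r\in[0,2]^m$, for $b\in\{0,1\}^q$. The outcome of the point $b$ is $\sum_{r>K}b_r \bmod 2$.

Since the sets $S_r$ are disjoint, for each $j$ the numbers $v_1^j,\dots,v_q^j$ are distinct powers of $\gamma\le0.01$. Consider a nonempty $T\subseteq\{1,\dots,q\}$, and let $v=\max_{r\in T}v_r^j$. Any signed sum of the $v_r^j$, $r\in T$, has absolute value at least $0.98v$, while the sum of their squares is at most $1.001v^2$. Therefore

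$$\Big(\sum_{r\in T}\pm v_r^j\Big)^2\ge0.9\sum_{r\in T}(v_r^j)^2>0.\tag{S3}$$

*The database.* Let $n$ be three times the total number of points in all boxes. Note that $n\ge\max(m,100)$, so that $MSE(0)<0.26$. Set

$$\rho=n^{-5},\qquad\mu=\gamma^{2q}/4,\qquad\sigma=\mu\rho/(40n).$$

The database consists of two kinds of *clusters*:

- for each frame, its box multiplied by $\rho$;
- $n/6$ *quadruples*, each with points $0,\sigma\mathbf 1,3\sigma\mathbf 1,4\sigma\mathbf 1$ and outcomes $0,0,1,1$, where $\mathbf 1=(1,\dots,1)$.

The quadruple is the example used in [1] to show that the infimum of the $MSE$ need not be attained. Here it serves to penalize weights of intermediate size.

Number the clusters $g=1,2,\dots$, and translate cluster $g$ by $g\mathbf 1$. Every cluster is balanced, and cluster $g$ lies in $[g,g+2\rho]^m$. In particular,

$$d_w(i,k)\ge|w|/2\quad\text{if $i$ and $k$ lie in different clusters.}\tag{S4}$$

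For a given frame, put $D_r=\sum_jw^j(v_r^j)^2$. If two points $i,k$ of its box differ in the set $T$ of indices, (S3) gives

$$d_w(i,k)\ge0.9\rho^2\sum_{r\in T}D_r,\qquad\text{and}\qquad d_w(i,k)=\rho^2D_r\ \text{ if }T=\{r\}.\tag{S5}$$

The construction takes polynomial time. Multiplying all predictors by $1/\sigma$ makes them polynomially bounded integers, and merely rescales $w$.

*The YES case.* Let $w$ be the indicator vector of $J$, so that $1\le|w|\le m$. In every frame, $D_r\le\gamma^2m\le0.1$ for some $r\le K$, and $D_r\ge1$ for all $r>K$. By (S4) and (S5), a box point has a companion with the same outcome within distance $0.1\rho^2$, and all observations with the other outcome are at distance at least $0.9\rho^2$. For a point of a quadruple, the corresponding distances are $\sigma^2|w|$ and $4\sigma^2|w|$.

In both cases the difference is at least $\sigma^2$. Hence, for $\Lambda>0$,

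$$MSE(\Lambda w)\le\big(ne^{-\Lambda\sigma^2}\big)^2,\tag{S6}$$

and the database is of type (a).

*The NO case.* By (S3) and the placement of the clusters, no two observations share the value of any predictor. So if some $w^j=\infty$, all predictions equal $y_0$ and $MSE(w)\ge1/4$. It remains to prove that $MSE(w)>MSE(0)$ whenever $u=|w|\in(0,\infty)$. We distinguish three ranges.

*Range 1: $u\le n$.* Let $g_i$ be the cluster of $i$, and put $\tilde s_{ik}=\exp(-u(g_i-g_k)^2)$. Clusters are balanced and $\tilde s_{ii}=1$, so $z_i\sum_{k\ne i}\tilde s_{ik}z_k=-1$. Moreover,

$$|s_{ik}-\tilde s_{ik}|\le\big|d_w(i,k)-u(g_i-g_k)^2\big|\le4n\rho u.$$

It follows that

$$-z_i\sum_{k\ne i}s_{ik}z_k\ge1-4u/n^3>0.$$

By concavity, $1-e^{-u/2}\ge u/(2n)$ on $[0,n]$. Applying (S4) to one observation outside the cluster of $i$, we get

$$\sum_{k\ne i}s_{ik}\le n-2+e^{-u/2}\le(n-1)\Big(1-\frac u{2n^2}\Big).$$

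Since $4/n^3<1/(2n^2)$, dividing gives $-z_i\bar z_i>1/(n-1)$. At $w=0$ the two sides are equal. By (S1), every observation has a strictly larger error than at $w=0$.

*Range 2: $n\le u\le n/(\mu\rho^2)$.* Distances within a quadruple are at most $16\sigma^2u\le0.01$. By (S4), the other clusters have mass at most $ne^{-n/2}\le0.01$. So at each point of a quadruple, the other outcome has mass at least $1.98$ and the point's own outcome has mass at most $1.01$. Its error exceeds $0.66$. Quadruples make up two thirds of the database, and thus $MSE(w)\ge\frac23(0.66)^2>0.26$.

*Range 3: $u\ge n/(\mu\rho^2)$.* Consider a frame satisfying (S2), and let $D=\min_{r>K}D_r$. Then $4\mu u\le D\le u$. For each $r\le K$ we have $D_r\ge\max(\theta,\gamma^{2K}u)$, and therefore

$$D\le\tfrac23\theta+\gamma^{2K+2}u\le0.7D_r.$$

Each point of the box has a neighbor with the other outcome at distance $\rho^2D$. Another point of the box with the same outcome differs from it in an index $r\le K$, or in at least two indices $r>K$. By (S5), its distance is at least $1.25\rho^2D$. By (S4), this bound also holds for all observations in other clusters.

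Since $\rho^2D/4\ge\mu\rho^2u\ge n$, every point of the box has an error of at least $1/(1+ne^{-n})>0.99$. By Lemma 1, $MSE(w)\ge\frac13(0.96)(0.99)^2>0.26$.

Thus the database is of type (b). □

### Proof of the Corollary

In the YES case, (S6) with $\Lambda=2n/\sigma^2$ gives weights bounded by a polynomial in $n$ whose $MSE$ is at most $1/n$. So objectives (i) and (ii) have infimum at most $2/n$. Multiplying the predictors by an integer $h$ and dividing the weights by $h^2$ preserves all similarities. For a suitable polynomially bounded $h$, the penalty in (iii) is then at most $1/n$ as well.

An algorithm with accuracy $\varepsilon$ would therefore return $w$ with $MSE(w)\le\varepsilon+2/n$ in the YES case, whereas $MSE(w)\ge1/4$ in the NO case. We may take $n$ as large as we wish. The $MSE$ of a given vector can be computed to any fixed accuracy in polynomial time: for each $i$, subtract the smallest finite distance from all distances before exponentiating. This would distinguish the two cases. □

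### Proof of Theorem 2

Assume that $\varepsilon<1/4$. Choose $\delta\le0.01$ and an integer $\ell$ such that $(1-4\delta)(1-\ell^{-1/2})\ge1-2\varepsilon$.

In addition to the core predictors, give each frame $F$ one *tag* predictor and $\ell$ *private* predictors. For $b\in\{0,1\}^q$ and $u\in\{0,1\}^\ell$, define an observation $(F,b,u)$ as follows:

- the predictors in $S_r$ equal $b_r$, for each $r\le q$;
- the tag of $F$ equals 1, and the private predictors of $F$ equal $u$;
- all other predictors equal 0;
- the outcome is $\big(\sum_{r>K}b_r+\sum_lu_l\big)\bmod2$.

This database is balanced and has polynomial size.

*The YES case.* Give weight 0 to the core predictors outside $J$, and weight $\infty$ to all other predictors. Two observations with positive similarity have the same $F$, the same $u$, and the same $b_r$ for all $r>K$. Hence they have the same outcome. Each observation has a companion of similarity 1, obtained by changing $b_r$ for an index $r\le K$ with $S_r\cap J=\varnothing$. Thus $MSE(w)=0$.

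*The NO case.* Fix $w$, a frame $F$ satisfying (S2), and $b$. We claim that the average over $u$ of the absolute error at $i=(F,b,u)$ is at least $\frac12(1-\ell^{-1/2})$.

Put $t_r=e^{-w(S_r)}$. Put $p_l=e^{-w^j}$, where $j$ is the $l$-th private predictor of $F$, and let $p(u)=\prod_{l:u_l=1}p_l$. The sets $S_r$ are disjoint, so similarities within $F$ factorize. Summing over the observations $k\ne i$ of $F$ gives

$$\sum_ks_{ik}=C:=\prod_{r\le q}(1+t_r)\prod_{l\le\ell}(1+p_l)-1,$$

$$\sum_ks_{ik}z_iz_k=A:=\prod_{r\le K}(1+t_r)\prod_{r>K}(1-t_r)\prod_{l\le\ell}(1-p_l)-1.$$

By (S2), $A\le(1+e^{-\theta})^K(1-e^{-\theta})^K-1\le0$.

Every observation $k$ outside $F$ has value 0 in the private predictors of $F$. Its similarity to $i$ is therefore $p(u)$ times its similarity to $(F,b,0)$. Summing over these observations gives $\sum_ks_{ik}=p(u)Z$ and $\sum_ks_{ik}z_k=p(u)Y$, where $Y$ and $Z$ do not depend on $u$, and $|Y|\le Z$.

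If $C=0$, all $p_l$ vanish and the default is used at every $u\ne0$. These observations include $2^{\ell-1}-1$ disjoint pairs with opposite outcomes, and the absolute errors in each pair add up to at least 1. The average error is at least $\frac12(1-2^{1-\ell})\ge\frac12(1-\ell^{-1/2})$, as claimed.

If $C>0$, then

$$z_i\bar z_i=\frac{A+z_i\,p(u)Y}{C+p(u)Z}\le z_ih(u),\qquad\text{where }\ h(u)=\frac{p(u)Y}{C+p(u)Z}.$$

The function $h$ takes values in $[-1,1]$, and either $h$ or $-h$ is nondecreasing in all coordinates. As a function of $u$, $z_i$ equals $\chi(u)=(-1)^{\sum_lu_l}$ up to a fixed sign.

We now use the standard argument bounding the total influence of a monotone function (see [19]). Let $f:\{0,1\}^\ell\to[-1,1]$ be nondecreasing and let $u$ be uniform. Pairing the vectors that differ only in coordinate $l$ shows that $|E[\chi f]|\le E[(2u_l-1)f]$. Summing over $l$ yields

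$$\ell\,\big|E[\chi f]\big|\le E\Big|\sum_l(2u_l-1)\Big|\le\sqrt\ell.$$

So the average of $z_i\bar z_i$ is at most $\ell^{-1/2}$, and the claim follows from (S1).

By Lemma 1, the mean absolute error of the whole database is at least $\frac12(1-4\delta)(1-\ell^{-1/2})\ge\frac12-\varepsilon$. By Jensen's inequality, $MSE(w)\ge(\frac12-\varepsilon)^2\ge\frac14-\varepsilon$. □

### Proof of Observation 1

Suppose that $MSE(w)=0$, and group the observations by their values on $J=\{j:w^j=\infty\}$. Each group has at least two members, since the default is never correct. Each group has a single outcome, since similarities within it are positive.

Take two members of one group, and let $J'\supseteq J$ be the set of predictors on which they agree. Let $w'$ equal $\infty$ on $J'$ and 0 elsewhere. The new groups refine the old ones, so every squared error is 0 or $1/4$, and the two chosen observations have error 0. Hence $MSE(w')<1/4$. Such a vector is found by trying all pairs of observations. □

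### Proof of Theorem 3

We rely on three published results.

**Fact 2** ([20]). *It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $X=1$, $X+Y=Z$ and $XY=1$ has a solution with all variables in $[1/2,2]$.*

**Fact 3** (a special case of [21], Theorem 1). *Consider a polynomial of degree at most 4 in $N\ge2$ variables, with integer coefficients of absolute value at most $H\ge2$. If it is positive on $[0,1]^N$, its minimum there is at least $H^{-2^{O(N)}}$.*

**Fact 4** ([22]). *A problem is in $\exists\mathbb R$ if it has a polynomial-time verifier on a real RAM, that is, with exact arithmetic and comparisons, whose witness consists of polynomially many bits and real numbers.*

**Hardness.** *The equations.* Take a system as in Fact 2, and replace any equation $XX=1$ by $X=1$. Substitute $X=(1+6t_X)/2$ for each variable and clear denominators. Add an unknown $t'_X$ and the equation $2t_X+2t'_X=1$ for each $X$. The resulting system $\Sigma$ is solvable with all unknowns in $[0,1]$ if and only if the original system is solvable.

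Apply Fact 3 to the sum of the squared residuals of $\Sigma$. It gives a polynomially bounded, efficiently computable integer $L$ such that, with $\omega=2^{-2^L}$,

$$\text{if all residuals of $\Sigma$ are at most $\omega$ in absolute value at a point of the unit cube, then $\Sigma$ is solvable.}\tag{S7}$$

As in [20], we generate a number this small by repeated squaring. Add unknowns $a_k,b_k$ for $0\le k\le L$, and the equations

$$2a_0=1,\qquad b_k=a_k\ \ (k\le L),\qquad4a_{k+1}=a_kb_k\ \ (k<L).$$

Their unique solution, $a_k=b_k=a_k^*$, satisfies $0<a_k^*\le1/2$ and $a^*_L\le\omega$.

Finally, add the trivial equation $0=0$, and then add 1 to both sides of every equation. Each equation now reads $P=Q$. Here $P$ and $Q$ are multilinear polynomials with nonnegative integer coefficients, constant term at least 1, and sum of coefficients at most 50. In particular, $1\le P,Q\le50$ on the unit cube.

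*The database.* There is one predictor $j$ for each unknown, and we identify that unknown with $e^{-w^j}$. There are two more predictors, called *left* and *right*, and one *tag* for each of the blocks defined next. We denote the corresponding values of $e^{-w^j}$ by $\alpha$, $\beta$ and, for block $g$, $\tau_g$. An observation is described by listing the predictors that equal 1.

The *block* of a pair $(P,Q)$ contains

- a *center*, which has only the tag of the block;
- for each monomial of $P$, repeated according to its coefficient, two identical *left observations*, which have the tag, the left predictor, and the unknowns of the monomial;
- *right observations*, defined in the same way from $Q$ and the right predictor.

Each equation $P=Q$ has a block, with outcome 0 on the left, $1/2$ at the center and 1 on the right. There is also a *bonus block* for the pair $(1,a_Lb_L)$, with outcome 1 on the left and $1+\kappa$ at the center and on the right. Lastly, there are three untagged observations with outcome 0: the *origin*, at which all predictors vanish, and two observations that have only the left predictor.

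With $n$ and $m$ the resulting numbers of observations and predictors, set

$$\kappa=10^{-5}n^{-2},\qquad c\in\{0,\ \kappa^2/(nm)\},\qquad R=\kappa^2/n+cm.$$

The argument covers both values of $c$. Adding a constant to all outcomes and to $y_0$ changes no error. So, by shifting the outcomes in the final database, we may assume that $y_0=-1$.

*Suppose that $\Sigma$ is solvable.* Set the unknowns at a solution of all the equations, let every $\tau_g=0$, and let $\alpha=\beta>0$. The untagged observations are predicted exactly. So is the center of each equation block, whose prediction is $Q/(P+Q)=1/2$. A left or right observation has an identical twin, and its similarity to any observation with a different outcome is at most $\alpha$. Its error therefore tends to 0 with $\alpha$. The error at the bonus center is $\kappa/(1+(a_L^*)^2)<\kappa$.

Hence $MSE(w)<\kappa^2/n$ for small $\alpha$. All denominators are positive, so the inequality survives when the finite weights are replaced by nearby rationals. Then $AMSE(w,c)<R$.

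*Conversely, suppose that $AMSE(w,c)\le R$.* The sum of squared errors is then at most $2\kappa^2$, so the default is never used. Let $\eta\le2\kappa$ be the largest absolute error at an observation other than the bonus center.

*Step 1: the blocks are nearly isolated.* Let $U$ be the mass, at the origin, of the observations with outcome 0, and let $V$ be the mass of the rest. The former all have the left predictor, so $U\le n\alpha$. The latter have outcomes of at least $1/2$ and include every center, so $V\ge\tau_g$ for all $g$. From $\eta\ge V/(2(U+V))$ we get $V\le4\eta U$. Since $U+V>0$,

$$\alpha>0\qquad\text{and}\qquad\tau_g\le4\eta n\alpha\ \text{ for all } g.$$

*Step 2: the equations nearly hold.* At the center of the block of $P=Q$, the rest of the block has mass $2(\alpha P+\beta Q)\ge2\alpha$. All other observations have mass at most $n\tau_g$, and thus a share of at most $2\eta n^2$ in the prediction. Outcomes lie in $[0,2]$, so the prediction is within $4\eta n^2$ of $\beta Q/(\alpha P+\beta Q)$. It is also within $\eta$ of $1/2$. Hence, with $\xi=10\eta n^2\le1/3$,

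$$|\beta Q-\alpha P|\le\xi(\alpha P+\beta Q).$$

The trivial equation gives $\beta\le2\alpha$ and $|\beta/\alpha-1|\le3\xi$. For every equation we then have

$$|Q-P|\le\big|(\beta/\alpha)Q-P\big|+3\xi Q\le150\xi+150\xi=:\nu,$$

where $\nu=3000n^2\eta\le0.06$.

It follows by induction that

$$a_k\le a_k^*+\nu,\qquad b_k\le a_k^*+2\nu.\tag{S8}$$

Indeed, $a_0\le(1+\nu)/2$ and $b_k\le a_k+\nu$. Since $a_k,a_k^*\in[0,1]$, the induction hypothesis gives $a_k^2\le(a_k^*)^2+2\nu$, and so

$$a_{k+1}\le\tfrac14\big(a_k(a_k+\nu)+\nu\big)\le\tfrac14a_k^2+\tfrac12\nu\le a^*_{k+1}+\nu.$$

*Step 3: every predictor has positive weight.* We have $t_X,t'_X\le(1+\nu)/2<1$. Also $a_k,b_k<1$ by (S8), and $\tau_g<1$ by Step 1. A left observation in the block of the trivial equation has outcome 0 and similarity $\alpha$ to its center, so $\eta\ge\alpha/(2n)$. Hence $\alpha<1/2$ and $\beta<1$.

The cost term thus equals $cm$, and the sum of squared errors is at most $\kappa^2$.

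*Step 4: the residuals are at most $\omega$.* In the prediction at the bonus center, the right observations of the bonus block have a share of at most $\beta a_Lb_L/\alpha\le2a_Lb_L$. All other outcomes entering this prediction are at most 1. The squared error there is consequently at least $\kappa^2\max(0,1-2a_Lb_L)^2\ge\kappa^2(1-4a_Lb_L)$. By Step 3 and (S8),

$$\eta^2\le4\kappa^2a_Lb_L\le4\kappa^2(\omega+2\nu)^2.$$

Therefore $\nu=3000n^2\eta\le0.06(\omega+2\nu)$, which gives $\nu\le\omega$. By (S7), $\Sigma$ is solvable.

**Membership.** Let the predictors be binary. Guess which weights are 0 and which are $\infty$, and write $t_j=e^{-w^j}\in(0,1)$ for the others. The guess determines the cost and the observations that use the default. Each similarity is either 0 or a multilinear monomial in $t$.

Multiply $AMSE-R$ by the squares of the nonzero denominators and by a suitable positive integer. This gives an integer polynomial $\Phi(t)$ with the same sign. It has degree at most $2n$ in each variable and can be evaluated in polynomially many arithmetic operations. From its expression as a sum of products we can compute an integer $H\ge2$, of polynomial length, that exceeds the sum of the absolute values of its coefficients.

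We claim that some positive rational vector $w$ of remaining weights satisfies $\Phi\le0$ if and only if one of the following holds:

(A) $\Phi(t)<0$ for some real $t$ in the open unit cube;

(B) $\Phi\big((H^{-k_j})_j\big)=0$ for some positive integer vector $k$ of polynomial length.

Condition (A) yields a rational $w$ by continuity. Under (B), the univariate integer polynomial $\Phi((\zeta^{k_j})_j)$ vanishes at $\zeta=1/H$. It must be identically zero, because otherwise its lowest term would outweigh all the others at that point. So $w=k$ gives $\Phi=0$.

Conversely, suppose that (A) fails and that a positive rational $w$ gives $\Phi=0$. Since $e$ is transcendental, the coefficients of the monomials $t^f$ that share a value of $f\cdot w$ sum to zero. Consider all equations $(f-f')\cdot k=0$ that hold at $k=w$, where $f$ and $f'$ are exponent vectors of $\Phi$. At most $m$ of them imply the rest, and their coefficients are at most $2n$ in absolute value. They have a positive solution, so by the usual bounds for linear programs they have a positive integer solution $k$ of polynomial length. The same cancellations occur for $k$, and (B) holds.

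Both conditions can be verified in polynomial time on a real RAM, with the powers in (B) computed by repeated squaring. Fact 4 completes the proof. □

### Proof of Proposition 4

Since $AMSE(0,c)\le1$, only vectors with at most $k_0$ positive weights need be considered. Enumerate their supports and, for each support, the subset of infinite weights. There are polynomially many choices. Fix one, so that the cost is fixed and the remaining weights range over an open orthant of dimension at most $k_0$.

Let $N_i$ be the set of observations other than $i$ that agree with $i$ on the predictors of infinite weight. If $N_i$ is empty, $\bar y_i=y_0$. Otherwise $\bar y_i=\sum_{k\in N_i}y_k/E_{ik}$, where

$$E_{ik}=\sum_{l\in N_i}\exp\big(d_w(i,k)-d_w(i,l)\big)\ge1.$$

Let $T=\lceil12n^2/\varepsilon\rceil$. Partition the orthant into cells according to the signs (positive, zero or negative) of the affine functions

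$$d_w(i,k)-d_w(i,l)-h/T,\qquad i\le n,\quad k,l\in N_i,\quad h\in\mathbb Z,\ |h|\le T^2.$$

In bounded dimension there are polynomially many cells. A rational point in each can be found in polynomial time by inserting the functions one at a time and using linear programming.

Let $w$ and $w'$ lie in the same cell. For each exponent in $E_{ik}$, its two values are within $1/T$ of each other, or both exceed $T$, or both are below $-T$. If some exponent exceeds $T$, both $1/E_{ik}$ and $1/E'_{ik}$ are at most $1/T$. Otherwise $E'_{ik}\le e^{1/T}E_{ik}+n/T$, and symmetrically. In either case,

$$\big|1/E_{ik}-1/E'_{ik}\big|\le(n+2)/T\le2n/T.$$

So predictions differ by at most $2n^2/T$, and the $MSE$ varies by at most $4n^2/T\le\varepsilon/3$ within a cell.

Evaluate the $AMSE$ to within $\varepsilon/3$ at one point of every cell, for every choice enumerated above, and return the best point found. It defines an $\varepsilon$-EOSF. □
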